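\documentclass[letterpaper,10pt,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\floatname{algorithm}{Protocol}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Medium Access Control for Regular Wireless Networks: The Worst-Case Tradeoff Between Rate and Convergence Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The tradeoff between the rate of a distributed medium access control (MAC) protocol and its speed of convergence is determined, in the worst case over translation-invariant broadcast networks on $\Z^d$. Stations know the neighborhood pattern, the directions of their links and the cycle number, but not their locations. Each sends at most $b$ bursts per cycle and seeks, without collision, a fraction $\eta<1$ of its rate in the best schedule with one slot per station. Let $\eta_j=b/(j+1)$ if bursts may have arbitrary lengths, and $\eta_j=b/(b+j)$ if they are slots of a common length. For $\eta<\eta_d$, a finite-state self-stabilizing protocol converges exponentially fast on every such network. For $\eta_j<\eta<\eta_{j-1}$ with $1\le j\le d$, the smallest fraction of stations that can be left unserved after $T$ cycles is $T^{-j+o(1)}$ on the worst network, even with unlimited state exchange. In the plane, fast convergence with one burst therefore costs a factor of three. Three bursts of unequal lengths make the loss arbitrarily small, whereas no fixed number of equal slots does. The worst-case networks have large neighborhoods of irregular shape.
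\end{abstract}

\section{Introduction}
\label{sec:introduction}

A distributed medium access control (MAC) protocol should give every station a large collision-free share of the channel, and should do so quickly. In a single collision domain, stations can learn a time-division schedule from the outcomes of their transmissions \cite{LW,FMDL}. Hui, Guo and Berry \cite{HGB} treated broadcast in multihop networks by letting peers exchange states and use slots of different lengths, or \emph{multiple resolutions}. Their protocol reaches a collision-free configuration from any initial state whenever the chosen resolutions admit one. The proof gives no useful bound on the time, and their simulations converge slowly or stall in some regimes, even with annealing. This leaves open whether slowness is a defect of one protocol or the price of an efficient schedule, and whether multiple resolutions can lower that price.

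Fast protocols are known when the rate of a station is about the reciprocal of the number of stations it conflicts with \cite{HT,Kuhn}. That rate can be far below the optimum. Sharper results exist when the conflict graph is the nearest-neighbor grid in dimension $d\ge2$, for which two slots suffice. There, four slots can be assigned locally and three cannot \cite{HSW,LCL,GR}, and the loss becomes small if each station may hold many slots \cite{BEP,BKO}. The closest result to ours is due to Coiteux-Roy \emph{et al.} \cite{CR}. They show that coloring $\chi$-chromatic graphs on $n$ vertices with $c$ colors takes $n^{1/\alpha}$ rounds up to logarithmic factors, where $\alpha=\lfloor(c-1)/(\chi-1)\rfloor$. Their hard instances, built from graphs of Bogdanov \cite{Bog}, are irregular and unknown to the nodes, and each node receives a single color.

This paper studies regular networks, in which all stations have the same neighborhood and know it in advance. No topology has to be discovered, so any delay is the cost of coordination alone. Each station sends at most $b$ bursts per cycle and aims at a fraction $\eta<1$ of its rate in the best single-slot schedule. Stations share a cycle counter and know the directions of their links, but have no coordinates. We obtain the following results.
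\begin{enumerate}
\item Section~\ref{sec:protocol} gives a self-stabilizing protocol for every regular network on $\Z^d$. It converges exponentially fast if $\eta<b/(d+1)$ with multiple resolutions, or if $\eta<b/(b+d)$ with a single resolution. At higher rates it can be tuned to leave a fraction $T^{-j+o(1)}$ of the stations unserved after $T$ cycles, for an explicit integer $j$.
\item Sections~\ref{sec:network} and~\ref{sec:limits} show that both thresholds and all the exponents are optimal in the worst case, however long the exchanged states are. On a torus of side $n$, the worst-case convergence time jumps from $O(\log n)$ to $\Omega(n)$ at the threshold.
\item For the binary slots of \cite{HGB}, fast convergence on regular networks costs exactly $\lceil\log_2(d+1)\rceil$ extra bits of resolution in the worst case.
\end{enumerate}
In particular, the cost of locality for one slot per station is a factor $d+1$, although on the nearest-neighbor grid it is $2$ in every dimension $d\ge2$.

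The protocol combines known tools: marker regions \cite{GJ}, covers of high multiplicity \cite{Ost}, Luby's independent set algorithm \cite{Luby}, and separate palettes for separated clusters (see \cite{CR}). The main new step is the construction of the hard networks. It borrows the independent coordinates of the long code \cite{BGS} and the expansion of random Cayley graphs \cite{AR}. Testing a local algorithm on an instance that looks the same locally but has no solution is an idea that goes back to Linial \cite{Lin}.

\section{System Model}
\label{sec:model}

A \emph{regular network} has a station at every point of $\Z^d$. It is specified by a finite set $F$ that generates $\Z^d$, with $0\in F=-F$. The one-hop peers of station $z$ are the other points of $z+F$. Every station broadcasts to all its peers, so, as in \cite{HGB}, two distinct stations \emph{conflict} if they are within two hops, \emph{i.e.}, if their difference lies in $F-F$. Distances are measured in the maximum norm, and $\kappa$ is the largest norm of a vector in $F-F$. Let $\chi$ be the chromatic number of the conflict graph. The best schedule with equal slots and one slot per station has rate $1/\chi$.

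Time consists of synchronized cycles, each identified with $[0,1)$. In a cycle, a station transmits during at most $b$ half-open intervals, called \emph{bursts}. We consider two kinds of protocols.
\begin{itemize}
\item A \emph{single-resolution} protocol divides the cycle into a common number of equal slots, and every burst is one slot.
\item A \emph{multi-resolution} protocol may use arbitrary intervals. The case $b=1$ includes the model of \cite{HGB}, where a station of resolution $l$ uses one of $2^l$ equal slots.
\end{itemize}
Fix an \emph{efficiency} $\eta\in(0,1)$. A station is \emph{served} in a cycle if it transmits for total time at least $\eta/\chi$ and overlaps with no conflicting station.

All stations run the same rule, which may depend on $F$, $b$, $\eta$ and the cycle number. At the end of a cycle, a station reads the states of its one-hop and two-hop peers, each tagged with its displacement. It then chooses its next state using private random bits. The state determines the bursts and may carry any other information, such as a random identifier. Stations do not know their coordinates.

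The \emph{outage} $p(T)$ is the supremum, over initial states, of
\[
\limsup_{n\to\infty}\frac{1}{(2n+1)^d}\sum_{\|z\|\le n}\Pr(z\text{ is not served in cycle }T).
\]
Finite networks are obtained by replacing $\Z^d$ with the torus $(\Z/n\Z)^d$ for large $n$. The results are expressed through the thresholds
\begin{equation}
\label{eqn:thresholds}
\eta_j=\begin{cases}
b/(j+1)&\text{(multi-resolution)},\\
b/(b+j)&\text{(single-resolution)},
\end{cases}
\end{equation}
for $j=0,\dots,d$. Unless one kind of protocol is named, a statement applies to each kind with its own thresholds.

\section{Broadcast in Regular Networks}
\label{sec:protocol}

In this section $1\le j\le d+1$ and $\eta<\min\{1,\eta_{j-1}\}$.

\subsection{Determining the bursts}
\label{subsec:bursts}

Fix an integer $H>(b+d+1)\kappa$ so large that $\delta=\kappa/H$ satisfies
\begin{equation}
\label{eqn:delta}
2b\chi\delta\le\min\{1,\eta_{j-1}\}-\eta,
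\end{equation}
and let $D\ge20^d(2H+1)\kappa$ be an integer. A \emph{net} is a maximal set of stations, called \emph{markers}, at pairwise distances greater than $D$. For now suppose that a net is given.

For $i=1,\dots,d$, the \emph{$i$-wall} of a marker $v$ is the set of points $x$ with $x_i=v_i$ and $\|x-v\|\le5D$. Let $h_i(z)$ be the minimum of $H$ and the distance from $z$ to the nearest $i$-wall. Call $z$ \emph{crowded} if $h_i(z)<H$ for at least $j$ indices $i$. When $j=d+1$, no station is crowded. A \emph{path} is a sequence of stations with steps of length at most $\kappa$.

\begin{lem}
\label{lem:path}
Suppose that, for each $i$, either $h_i<H$ along a whole path or $h_i>\kappa$ along the whole path. Then the path stays within distance $3D$ of its start. Moreover, in every cube of side $8D+1$ the fraction of crowded stations is $O(D^{-j})$.
\end{lem}

\begin{IEEEproof}
Let $Q=[-4D,4D]^d$. A wall within distance $H$ of $Q$ belongs to a marker in $[-10D,10D]^d$, and there are at most $20^d$ such markers. Hence, among the points of $Q$ with $h_i<H$, the $i$th coordinate takes at most $20^d(2H+1)$ values. The same holds for translates of $Q$, which proves the second claim.

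Let the path start at $0$, and stop it when it first leaves $[-3D,3D]^d$. The stopped path lies in $Q$. If $h_i<H$ throughout, the count above gives $|x_i|\le20^d(2H+1)\kappa\le D$ along it. Suppose instead that $h_i>\kappa$ throughout. There are markers within distance $D$ of $2De_i$ and of $-2De_i$. Their $i$-walls contain whole cross-sections of $Q$, at levels in $[D,3D]$ and $[-3D,-D]$. The path cannot reach or cross these levels without coming within $\kappa$ of a wall. So no coordinate leaves $[-3D,3D]$.
\end{IEEEproof}

The cycle will be divided into \emph{frames} of $\chi$ slots each. Frame $s$ is open to a set $Z_s$ of stations, defined below. A \emph{cluster} is a component of $Z_s$ under paths in $Z_s$, and all clusters will be finite. Fix a proper coloring $c^*$ of the conflict graph with $\chi$ colors. For $z\in Z_s$, put $c_s(z)=c^*(z-z^0)$, where $z^0$ is the lexicographically first station in the cluster of $z$. Conflicting stations in $Z_s$ lie in the same cluster, so they have different values of $c_s$.

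\emph{Single resolution.} There are $b+j-1$ equal frames, numbered from $1$. Let $Z_s$ consist of the stations for which no $h_i$ lies in the band $(s\kappa,(s+1)\kappa]$. Station $z$ uses slot $c_s(z)$ in each of the first $b$ frames open to it, or in all of them if there are fewer.

\emph{Multiple resolutions.} Station $z$ sorts the numbers $h_i(z)/H$ as $u_1\le\dots\le u_d$, and sets $u_0=0$ and $u_{d+1}=1$. Its frame $s$ is $[u_s,u_{s+1})$, for $s=0,\dots,d$, and is divided into $\chi$ equal slots. Let $Z_s$ consist of the stations whose frame $s$ is longer than $2\delta$. Station $z$ selects its $b$ longest frames, or all frames if $b>d$. In each selected frame open to it, it uses slot $c_s(z)$ shortened by $\delta$ at both ends, if anything remains.

\begin{lem}
\label{lem:schedule}
In both schemes every cluster has diameter at most $3D$, and every station that is not crowded is served.
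\end{lem}

\begin{IEEEproof}
One step of a path changes each $h_i$ by at most $\kappa$. With a single resolution, a path in $Z_s$ therefore keeps each $h_i$ on one side of the band, and Lemma~\ref{lem:path} bounds the cluster. Conflicting stations never share a slot. The bands are disjoint and lie below $H$, so at most $j-1$ frames are closed to a station that is not crowded. Its rate is $b/((b+j-1)\chi)=\eta_{j-1}/\chi$.

With multiple resolutions, one step changes each $h_i/H$ by at most $\delta$. In $Z_s$, a gap of more than $2\delta$ separates the $s$ smallest of these numbers from the others, so the corresponding set of indices is constant along a path in $Z_s$. These indices have $h_i<H$, and the others have $h_i>2\kappa$. Lemma~\ref{lem:path} again bounds the cluster.

If $z$ and $z'$ conflict, their corresponding slot boundaries differ by at most $\delta$. A burst of $z$ thus lies inside the slot of $z'$ with the same frame and slot numbers, which $z'$ does not use. Finally, a station that is not crowded has at most $j$ frames of positive length, so its selected frames have total length at least $\min\{1,b/j\}$. A selected frame of length $x$ contributes at least $x/\chi-2\delta$ to its rate. By (\ref{eqn:delta}) the rate is at least $\eta/\chi$.
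\end{IEEEproof}

\subsection{Self-Stabilizing MAC Protocol}

It remains to form the net. Each station keeps a bit that says whether it is a marker. A station is \emph{free} if no marker lies within distance $D$ of it. Cycles are grouped into \emph{epochs} of $K=O(D)$ cycles, long enough to relay data over distance $10D$. This is possible because $F$ generates $\Z^d$. Let $I=O(\log D)$ be the least positive integer with $2^I\ge(2ID+1)^d$. Each station $z$ runs Protocol~\ref{alg:marker}.

\begin{algorithm}[t]
\caption{Marker-Based MAC Protocol for Broadcast}
\label{alg:marker}
\begin{algorithmic}[1]
\FOR{each epoch}
\STATE $z$ erases everything except its marker bit and its bursts, and draws a ticket uniformly from $\{1,\dots,4^I\}$.
\STATE $z$ collects the marker bits and tickets of all stations within distance $10D$.
\STATE From these bits, $z$ computes its bursts for the next epoch as in Section~\ref{subsec:bursts}. It stays silent if one of its clusters reaches beyond distance $3D$.
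\IF{$z$ is a marker and another marker lies within distance $D$}
\STATE $z$ clears its bit.
\ELSIF{$z$ is free and its ticket exceeds those of all other free stations within distance $D$}
\STATE $z$ sets its bit.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:upper}
The following hold on every regular network on $\Z^d$.
\begin{enumerate}
\item If $\eta<\min\{1,\eta_d\}$, then Protocol~\ref{alg:marker} with $j=d+1$ and a fixed $D$ has finitely many states. There are constants $c,c'>0$ such that, from any initial state, each station is served in all cycles from $T$ on with probability at least $1-c'e^{-cT}$.
\item If $1\le j\le d$ and $\eta<\min\{1,\eta_{j-1}\}$, then Protocol~\ref{alg:marker} with $D=\lfloor T/\log^{d+2}T\rfloor$ has $p(T')\le T^{-j+o(1)}$ for all $T'\ge T$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
After one full epoch, the markers are at pairwise distances greater than $D$. This remains true, and no bit is cleared afterwards.

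Suppose that $z$ is free at the start of a later epoch, and let $n_i$ be the number of free stations within distance $iD$ of it. Since $n_0=1$ and $n_I\le2^I$, some $i<I$ has $n_{i+1}\le2n_i$. With probability at least $1/2$, these $n_{i+1}$ stations draw distinct tickets. Given this, the largest ticket lies within distance $iD$ of $z$ with probability at least $1/2$, and its holder becomes a marker.

So, while $z$ is free, each epoch creates a marker within distance $ID$ with conditional probability at least $1/4$. At most $M=(2I+1)^d$ markers fit there. By Hoeffding's inequality, $z$ is still free after $s\ge8M$ further epochs with probability at most $e^{-s/32}$.

Extend the markers of an epoch to a net. Only free stations are added. If no station within distance $11D$ of $z$ is free, then $z$ and all stations conflicting with it use the bursts prescribed for this net, from the next epoch on. By Lemma~\ref{lem:schedule}, $z$ is then served unless it is crowded. For cycle $T$, the condition on free stations fails with probability at most
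\begin{equation}
\label{eqn:tail}
(22D+1)^d\exp\bigl(-(T/K-4)/32\bigr),
\end{equation}
provided that $T/K-4\ge8M$. This proves the first claim. In the second, $T/K=\Omega(\log^{d+2}T)$ and $M=O(\log^dT)$, so (\ref{eqn:tail}) decays faster than any power of $T$. Crowded stations add $O(D^{-j})$ by Lemma~\ref{lem:path}.
\end{IEEEproof}

\section{Networks with Rigid Schedules}
\label{sec:network}

We now construct a network that has a periodic schedule with $k$ slots. In any efficient schedule on this network, the stations that share a well-used slot locally follow a translated, and possibly reflected, copy of the periodic one. Copies with different origins cannot divide the stations between them, so each origin in use needs about $k$ slots of its own.

\subsection{Determining the neighborhood}

Fix an integer $C\ge1$ and $\epsilon\in(0,1/2)$, and put $\theta=\epsilon/4$. Choose a prime
\begin{equation}
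\label{eqn:R}
R>\max\{4C^2e^{C/\theta},\,b+d\}.
\end{equation}
Write $\Z_m=\Z/m\Z$. The elements of $A=\Z_R^d$ are called \emph{symbols}. Let $q>R$ be a large integer. Asymptotic notation in this section refers to $q\to\infty$ with all earlier parameters fixed.

Assign a prime $q_a$ to each symbol $a$. The first is taken from $[q,2q]$, and each later one from $[x^4,2x^4]$, where $x$ is its predecessor. The intervals $(\sqrt{q_a},q_a^2)$ are then pairwise disjoint. Let $P=\prod_aq_a$, and let $k$ be the power of two in $[P^{200},2P^{200})$. Note that $k=q^{O(1)}$. A \emph{label} is a pair $\lambda=(a,y)$ with $a\in A$ and $y\in\Z_{q_a}$. There are at most $P$ labels.

Choose a map $f$ from the labels to $\Z_k$ with two properties.
\begin{itemize}
\item[(F1)] Two sums of three values of $f$ are equal only if the two multisets of labels are equal.
\item[(F2)] For all $a\in A$ and all nonzero $\xi\in\Z_k$,
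\[
\Bigl|\frac1{q_a}\sum_ye^{2\pi\mathrm{i}\,\xi f(a,y)/k}\Bigr|\le q_a^{-1/3}.
\]
\end{itemize}
A uniformly random map violates (F1) with probability at most $2P^6/k$. By Hoeffding's inequality, it violates (F2) with probability at most $4|A|k\exp(-q^{1/3}/4)$. So $f$ exists for large $q$. By (F1), $f$ is injective, and a nonzero difference $f(\lambda')-f(\lambda)$ determines the ordered pair $(\lambda',\lambda)$.

Give station $z$ the label $(a,z_1\bmod q_a)$, where $a=z\bmod R$. The \emph{reference schedule} assigns to $z$ the slot
\begin{equation}
\label{eqn:reference}
z_1-f(a,z_1\bmod q_a)\in\Z_k.
\end{equation}
Call $w\in\Z^d$ \emph{resonant} if there are labels $\lambda=(a,y)$ and $\lambda'=(a',y')$, possibly equal, with
\begin{equation}
\label{eqn:resonant}
w_1\equiv f(\lambda')-f(\lambda)\pmod k.
\end{equation}
Call it \emph{admissible} if these labels can be chosen so that also
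\begin{align}
w&\equiv a'-a\pmod R,\label{eqn:adm1}\\
w_1&\equiv y'-y\pmod{q_a}\quad\text{if }a=a'.\label{eqn:adm2}
\end{align}
Both notions are invariant under $w\mapsto-w$. Two stations with the same slot in (\ref{eqn:reference}) differ by an admissible vector.

Let $L=RkP$, and let $B$ be the set of lattice points in $[-L,L]\times[-1,1]^{d-1}$. For large $q$ we have $k\le|B|\le k^{1.01}$, and at most $P^2\le k^{0.01}$ residues modulo $k$ occur in (\ref{eqn:resonant}).

\begin{lem}
\label{lem:F}
For large $q$ there is a regular network such that $F-F$ contains every inadmissible vector of $B$ and no nonzero admissible vector.
\end{lem}

\begin{IEEEproof}
Sample each point of $B+B$ independently with probability $\zeta=k^{0.6}/|B|$. Discard a sampled point $v$ if $v$ or $2v$ is resonant, or if $v+v'$ or $v-v'$ is resonant for another sampled point $v'$. Let $F_0$ consist of $0$, the remaining points and their negatives. No nonzero vector of $F_0-F_0$ is resonant, and $\E|F_0|=O(k^{0.6})$.

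Fix a nonresonant $w\in B$. For all but $o(|B|)$ points $v\in B$, none of
\[
v,\quad v+w,\quad 2v,\quad 2v+w,\quad 2v+2w
\]
is resonant. A point lies in at most two of the pairs $\{v,v+w\}$, so we can list at least $|B|/4$ disjoint pairs of this kind. The probability that none of them is sampled entirely is at most $\exp(-k^{0.19}/4)$.

Condition on which listed pair is the first to be sampled entirely. Every other point is then sampled with probability at most $\zeta$. Only $O(k^{0.01}|B|/k)$ points can cause a member of the pair to be discarded. Hence $w\notin F_0-F_0$ with probability $O(k^{-0.39})$.

The set $B$ has $O(k^{0.02})$ resonant vectors. We can therefore fix an outcome in which $|F_0|=O(k^{0.62})$ and $F_0-F_0$ misses only $O(k^{0.62})$ vectors of $B$. For each missing inadmissible $w$ in turn, add the four points $\pm v,\pm(v+w)$. Choose $v$ so that $2v$, $2v+w$ and $2v+2w$ are nonresonant, and so are $v-u$ and $v+w-u$ for all points $u$ already present. These conditions exclude $O(k^{0.63})$ values of $v_1$ modulo $k$, so $v$ exists. The only new nonzero differences that can be resonant are $\pm w$, and these are inadmissible.

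The resulting set $F$ generates $\Z^d$, because the nonresonant vectors of $B$ do.
\end{IEEEproof}

Fix this network. The reference schedule is collision-free on it, so $\chi\le k$.

\subsection{The stations that share a slot}

The \emph{residue} of a station $z$ is $z_1\bmod k$.

\begin{lem}
\label{lem:decode}
Let $X$ be a set of pairwise nonconflicting stations with $X-X\subseteq B$ and with at least three distinct residues. There are a unique \emph{sign} $\sigma=\pm1$, \emph{shift} $g\in\Z_k$ and labels $(a(z),y(z))$ such that
\begin{equation}
\label{eqn:decode}
\sigma z_1\equiv g+f(a(z),y(z))\pmod k\qquad(z\in X).
\end{equation}
The \emph{origin} $\omega=z-\sigma a(z)\in A$ is the same for all $z\in X$. If $z,z'\in X$ have different residues and the same symbol $a$, then
\begin{equation}
\label{eqn:phase}
\sigma z_1-y(z)\equiv\sigma z'_1-y(z')\pmod{q_a}.
\end{equation}
\end{lem}

\begin{IEEEproof}
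All differences in $X$ are admissible by Lemma~\ref{lem:F}. Fix a residue $r_0$ of $X$. Every other residue is $r_0+f(\lambda)-f(\mu)$ for a unique pair $(\lambda,\mu)$ of distinct labels. Take two such residues, with pairs $(\lambda,\mu)$ and $(\lambda',\mu')$. Their difference has the form $f(\alpha)-f(\beta)$, so (F1) gives
\[
\{\lambda,\mu',\beta\}=\{\mu,\lambda',\alpha\}
\]
as multisets. If $\lambda\ne\lambda'$, then $\lambda=\alpha$, and hence $\mu'=\mu$. So any two pairs agree in exactly one entry.

This entry is the same for all pairs. Indeed, if $(\lambda,\mu)$, $(\lambda,\mu')$ and $(\lambda',\mu)$ were three of the pairs, the last two would agree in no entry. A common second entry gives (\ref{eqn:decode}) with $\sigma=1$, and a common first entry gives it with $\sigma=-1$. There are at least two pairs, so the two cases exclude each other. The pairs determine the labels and $g$.

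If $z$ and $z'$ have different residues, the only labels that satisfy (\ref{eqn:resonant}) for $w=\sigma(z'-z)$ are those of $z$ and $z'$ in (\ref{eqn:decode}). Now (\ref{eqn:adm2}) gives (\ref{eqn:phase}), and (\ref{eqn:adm1}) shows that $z$ and $z'$ have the same origin. Two stations with equal residues are compared through a station with a different residue.
\end{IEEEproof}

By uniqueness, a subset of $X$ with at least three residues has the same origin as $X$, and translating $X$ by $v$ adds $v$ to its origin.

\subsection{The number of slots per origin}

A \emph{segment} is a set $\{z+ie_1:0\le i<L\}$. An \emph{$(N,m)$-assignment} on a set of stations gives each of them at least $m$ of the slots $1,\dots,N$, forming at most $b$ runs of consecutive slots, so that conflicting stations share no slot. On a segment, the \emph{class} of a slot is the set of stations that hold it. Classes of different slots are counted separately. Let $n(\omega)$ be the number of classes that have at least three residues and origin $\omega$.

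\begin{lem}
\label{lem:rigid}
The following holds for large $q$. For every $(N,m)$-assignment on a segment with $N\le Ck$, there are nonnegative integers $\mu(\omega)$, $\omega\in A$, of which at most $b$ are nonzero, such that
\[
\sum_\omega\mu(\omega)=m\quad\text{and}\quad n(\omega)\ge(\mu(\omega)-\epsilon)k\ \text{ for all }\omega.
\]
\end{lem}

\begin{IEEEproof}
Split the segment into $R$ \emph{windows} according to $z_1\bmod R$. A window has $kP$ stations. For a uniformly random station in a window, the residue $r$ and the coordinates $x_a=z_1\bmod q_a$ are independent and uniform, by the Chinese remainder theorem.

\emph{Step 1: Classes in a window.} Call a class \emph{thin} in a window if it has at most two residues there. Two of its stations in the window with the same residue differ by an admissible vector $iRke_1$. By (\ref{eqn:adm2}), some $q_a$ divides $i$, so $|i|\ge q$. A thin class therefore has at most $2\lceil P/q\rceil\le4P/q$ stations in the window.

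A class that is not thin has a sign $\sigma$, a shift $g$ and an origin $\omega$. All its stations in the window have the same symbol $a=\sigma(z-\omega)$. By (\ref{eqn:decode}) and (\ref{eqn:phase}), they lie in a \emph{sheet}, the subset of the window given by
\begin{equation}
\label{eqn:sheet}
\sigma r=g+f(a,\sigma x_a-t)
\end{equation}
for some $t\in\Z_{q_a}$. A sheet has $P$ stations. Since $f$ is injective, two sheets with different symbols share at most $P/q$ stations.

\emph{Step 2: Choosing a window.} The \emph{multiplicity} of a class with at least three residues on the segment is the number of such classes with the same sign and shift. It does not depend on the window. A class that is not thin in a window, and has symbol $a$ there, is called \emph{light} if its multiplicity is at most $\sqrt{q_a}$, \emph{heavy} if it is at least $q_a^2$, and \emph{critical} otherwise.

A class has different symbols in different windows, and the intervals $(\sqrt{q_a},q_a^2)$ are disjoint. So each class is critical in at most one window. Say that two classes \emph{clash} in a window if neither is thin there and they have opposite signs and the same symbol. This requires $2z=\omega+\omega'$ in $A$, so each pair clashes in at most one window. By averaging, some window has
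\begin{equation}
\label{eqn:window}
\frac{\#\text{critical classes}}{k}+\frac{\#\text{clashing pairs}}{k^2}\le\frac{2C^2}{R}.
\end{equation}
Fix this window.

\emph{Step 3: Exceptional stations.} Call a station of the window \emph{exceptional} if it lies in a class that is not light, or if it holds two consecutive slots whose classes are light and have different symbols.

Thin classes cover a fraction at most $4C/q$ of the window, and critical classes at most $2C^2/R$. The heavy classes with symbol $a$ have at most $Ck/q_a^2$ distinct pairs $(\sigma,g)$, and each pair allows $q_a$ residues. So heavy classes cover a fraction at most $|A|C/q$. Consecutive slots with different symbols account for at most $C/q$, by Step~1. By (\ref{eqn:R}), the fraction of exceptional stations is at most
\begin{equation}
\label{eqn:exceptional}
\tfrac12e^{-C/\theta}+o(1).
\end{equation}

\emph{Step 4: A station that no symbol favors.} Let $\gamma_ak$ be the number of light classes with symbol $a$, so that $\sum_a\gamma_a\le C$. Let $\nu_{a,\sigma}(g)$ count those with sign $\sigma$ and shift $g$. Let $Y_a$ be the number of light classes with symbol $a$ whose sheets contain a random station of the window. By (\ref{eqn:sheet}),
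\[
\beta_a(r):=\E[Y_a\mid r]=\sum_{\sigma=\pm1}\frac1{q_a}\sum_y\nu_{a,\sigma}(\sigma r-f(a,y)).
\]
The mean of $\beta_a$ is $\gamma_a$. Each $\nu_{a,\sigma}$ is at most $\sqrt{q_a}$ and has mean at most $C$, so its mean square is at most $C\sqrt{q_a}$. Parseval's identity and (F2) give
\[
\E|\beta_a-\gamma_a|\le2q_a^{-1/3}\bigl(C\sqrt{q_a}\bigr)^{1/2}=o(1).
\]
Given $r$, the variable $Y_a$ depends only on $x_a$, so the $Y_a$ are conditionally independent. By Markov's inequality,
\begin{align*}
&\Pr(Y_a\le\gamma_a+\theta\text{ for all }a)\\
&\qquad\ge\E\prod_a\Bigl(1-\frac{\beta_a(r)}{\gamma_a+\theta}\Bigr)^+\\
&\qquad\ge\prod_a\frac{\theta}{\gamma_a+\theta}-o(1)\ge e^{-C/\theta}-o(1).
\end{align*}
The error terms here and in (\ref{eqn:exceptional}) are uniform over assignments. For large $q$, some station $z$ that is not exceptional therefore has $Y_a\le\gamma_a+\theta$ for all $a$.

\emph{Step 5: From symbols to origins.} Let $m_a$ be the number of slots of $z$ whose classes have symbol $a$. Then $m_a\le\gamma_a+\theta$ and $\sum_am_a\ge m$. The symbol is constant on each run of slots of $z$, so at most $b$ of the $m_a$ are nonzero.

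By (\ref{eqn:R}), $2C^2/R\le\theta^2$. So by (\ref{eqn:window}), at most $\theta k$ light classes with symbol $a$ have the less frequent sign. The others number at least $(m_a-2\theta)k$ and share an origin $\omega_a\in\{z-a,z+a\}$. At most two symbols have the same $\omega_a$. Hence the numbers $\mu(\omega)=\sum_{a:\omega_a=\omega}m_a$ satisfy $n(\omega)\ge(\mu(\omega)-4\theta)k$. Decreasing them until their sum is $m$ completes the proof.
\end{IEEEproof}

From now on $q$ is fixed and large. Applying Lemma~\ref{lem:rigid} with $m=1$ to an optimal coloring gives
\begin{equation}
\label{eqn:chi}
(1-\epsilon)k\le\chi\le k.
\end{equation}

\section{Limits on Convergence}
\label{sec:limits}

\subsection{Periodic configurations}

If the period of an assignment is not a multiple of $R$, then translating by a period changes every origin. We show that many origins must then meet at one place. The first lemma is a periodic form of Lebesgue's covering theorem.

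\begin{lem}
\label{lem:degree}
Let $1\le j\le d$ and $R\nmid n$. Consider a triangulation of $\mathbb{R}^j$ that is invariant under $n\Z^j$, and a map $\phi$ from its vertices to $\Z_R^j$ with $\phi(x+nv)=\phi(x)+nv$ for all $v\in\Z^j$. Then $\phi$ takes $j+1$ distinct values on some simplex.
\end{lem}

\begin{IEEEproof}
Lift $\phi$ to a map into $\Z^j$ with the same periodicity, and extend it affinely to each simplex. It induces a map from the torus $\mathbb{R}^j/n\Z^j$ to itself that is homotopic to the identity, and so has degree one. Over one period, the signed volumes of the images of the simplices therefore sum to $n^j$. The corresponding integer determinants sum to $j!\,n^j$, which is not divisible by the prime $R$. One of them is nonzero modulo $R$, and the vertices of that simplex have distinct values.
\end{IEEEproof}

Identify $\Z^j$ with the stations whose last $d-j$ coordinates vanish, and put $\epsilon'=(d+1)b\epsilon$.

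\begin{lem}
\label{lem:periodic}
Let $1\le j\le d$, $R\nmid n$, $m\ge1$ and $N\le Ck$. If $\Z^j$ has an $(N,m)$-assignment that is invariant under $n\Z^j$, then
\begin{equation}
\label{eqn:multi}
N/k\ge(j+1)m/b-\epsilon'.
\end{equation}
If $m\le b$, then also
\begin{equation}
\label{eqn:single}
N/k\ge m+j-\epsilon'.
\end{equation}
\end{lem}

\begin{IEEEproof}
For $z\in\Z^j$, let $\mu_z$ be given by Lemma~\ref{lem:rigid} on the segment starting at $z$. By choosing these vectors on one period and translating, we may assume that $\mu_{z+nv}(\omega+nv)=\mu_z(\omega)$.

Take the standard triangulation of $\mathbb{R}^j$, which has vertex set $\Z^j$ and splits each unit cube into $j!$ simplices. For a face $\tau$, let $\mu_\tau$ be the pointwise maximum of $\mu_z$ over its vertices, and let $|\mu_\tau|=\sum_\omega\mu_\tau(\omega)$.

The union of the segments starting at the vertices of $\tau$ has all its differences in $B$. By Lemma~\ref{lem:decode}, a slot cannot have different origins on two of these segments. At most $(d+1)b$ entries of $\mu_\tau$ are nonzero, so counting slots by origin gives
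\begin{equation}
\label{eqn:face}
N/k\ge|\mu_\tau|-\epsilon'.
\end{equation}

For each $z$, choose an origin $\omega_z$ with $\mu_z(\omega_z)\ge m/b$, in such a way that $\omega_{z+nv}=\omega_z+nv$. Apply Lemma~\ref{lem:degree} to the first $j$ coordinates of $\omega_z$. Some simplex $\tau$ has $j+1$ distinct chosen origins, so $|\mu_\tau|\ge(j+1)m/b$. This proves (\ref{eqn:multi}).

Now let $m\le b$, and suppose that $|\mu_\tau|\le m+j-1$ for every face. Then $|\mu_\tau|$ is invertible modulo $R$. Assign to the barycenter of $\tau$ the first $j$ coordinates of
\[
|\mu_\tau|^{-1}\sum_\omega\mu_\tau(\omega)\,\omega\in\Z_R^d.
\]
This map satisfies the hypothesis of Lemma~\ref{lem:degree} on the barycentric subdivision. A $j$-simplex of the subdivision is a chain of faces $\tau_0\subset\dots\subset\tau_j$. The vectors $\mu_{\tau_i}$ are pointwise nondecreasing, and their sums lie among the $j$ values $m,\dots,m+j-1$. Two of them are therefore equal, which contradicts Lemma~\ref{lem:degree}. So some face has $|\mu_\tau|\ge m+j$, and (\ref{eqn:face}) gives (\ref{eqn:single}).
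\end{IEEEproof}

\subsection{Outage and convergence time}

\begin{thm}
\label{thm:lower}
Let $1\le j\le d$ and $\eta_j<\eta<1$. There is a regular network on $\Z^d$ on which every protocol satisfies
\[
p(T)\ge\bigl(2\kappa(T+1)+2\bigr)^{-j}\qquad\text{for all }T.
\]
\end{thm}

\begin{IEEEproof}
Use the network of Section~\ref{sec:network}. A served station has rate at least $\eta/\chi\ge\eta/k$. We first choose $C$ and $\epsilon$ so that the following holds.
\begin{itemize}
\item[($*$)] If $R\nmid n$, no configuration invariant under $n\Z^d$ serves all stations of $\Z^j$.
\end{itemize}

For multiple resolutions, take $\epsilon'\le1$ and take $C$ with
\[
C\bigl(\eta(j+1)/b-1\bigr)>2j+3.
\]
Divide the cycle into $N=Ck$ equal slots, and give each station the slots contained in one of its bursts. A served station gets at least $m=\lceil\eta C-2b\rceil\ge1$ slots, in at most $b$ runs. If ($*$) failed, (\ref{eqn:multi}) would give $C\ge(j+1)(\eta C/b-2)-1$, contrary to the choice of $C$.

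For a single resolution, take $C=\lceil b/\eta\rceil$, and take $\epsilon'<j$ so small that $1+(j-\epsilon')/b>1/\eta$. If the cycle has $N$ slots, a served station holds at least $m=\lceil\eta N/k\rceil$ of them. If ($*$) failed, we would have $m\le b$ and $N/k\le m/\eta\le C$. Then (\ref{eqn:single}) would give $1/\eta\ge1+(j-\epsilon')/m\ge1+(j-\epsilon')/b$, again a contradiction.

Now start a protocol with all stations in the same state, and give each station its random bits in advance as a seed. Whether $z$ is served in cycle $T$ is a function of the seeds within distance $t=\kappa(T+1)$ of $z$, and this function is the same for all $z$. Let $p_0\le p(T)$ be the probability that $z$ is not served.

Choose $n\in\{2t+1,2t+2\}$ with $R\nmid n$. Draw independent seeds on $[0,n)^d$ and repeat them periodically. The seeds within distance $t$ of any station are still independent, so each station is still unserved with probability $p_0$. The configuration is now periodic. By ($*$), at least one of the $n^j$ stations in a period of $\Z^j$ is always unserved. Hence $n^jp_0\ge1$.
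\end{IEEEproof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the worst-case outage $T^{-j+o(1)}$ whenever $\eta_j<\eta<\min\{1,\eta_{j-1}\}$. For example, with one burst in the plane the exponent is $1$ for $1/2<\eta<1$ and $2$ for $1/3<\eta<1/2$, and the decay is exponential for $\eta<1/3$. We next turn to finite networks.

\begin{thm}
\label{thm:torus}
Consider tori of side $n\to\infty$.
\begin{enumerate}
\item If $\eta<\min\{1,\eta_d\}$, then on every regular network Protocol~\ref{alg:marker} serves all stations permanently after $O(\log n)$ cycles, with probability tending to one.
\item If $\eta_d<\eta<1$, there is a regular network on which every protocol needs $\Omega(n)$ cycles to serve all stations with probability at least $1/2$, starting from identical states. This holds even if $n$ is known, although for infinitely many $n$ one slot per station suffices to serve them all.
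\end{enumerate}
\end{thm}

\begin{IEEEproof}
For fixed $D$ and large $n$, the proof of Theorem~\ref{thm:upper} applies on the torus. A union bound over the $n^d$ stations gives the first claim.

For the second, use the network of Theorem~\ref{thm:lower} with $j=d$, and let $t=\kappa(T+1)$. Choose $n'\in\{4t+1,4t+2\}$ with $R\nmid n'$, and use seeds of period $n'$. One period is covered by $2^d$ cubes of side $2t+1$. The service in each such cube depends on a cube of seeds of side $4t+1\le n'$. By ($*$), under independent seeds a cube of side $2t+1$ therefore contains an unserved station with probability at least $2^{-d}$.

If $n\ge8t+2$, the torus contains $2^d$ such cubes that depend on disjoint sets of seeds. All stations are then served with probability at most $(1-2^{-d})^{2^d}<1/2$. So $T=\Omega(n)$.

Finally, we may take $\epsilon\le1-\eta$. By (\ref{eqn:chi}), the reference schedule then serves every station, and it is well defined on the torus whenever $L$ divides $n$.
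\end{IEEEproof}

The last result concerns the binary slots of \cite{HGB}, with one slot per station. Let $l^*=\lceil\log_2\chi\rceil$ be the coarsest common resolution at which a collision-free configuration of $\Z^d$ exists, and let $l_d=\lceil\log_2(d+1)\rceil$.

\begin{thm}
\label{thm:bits}
On every regular network, resolution $l^*+l_d$ allows a collision-free configuration of the torus to be reached in $O(\log n)$ cycles with probability tending to one. There is a regular network on which $\Omega(n)$ cycles are needed to reach one with probability at least $1/2$ if all resolutions are smaller than $l^*+l_d$.
\end{thm}

\begin{IEEEproof}
For $b=1$ and $j=d+1$, the single-resolution scheme uses $(d+1)\chi\le2^{l^*+l_d}$ slots, and the remaining slots can be left idle. This gives the first claim.

For the second, apply Theorem~\ref{thm:torus} to multi-resolution protocols with $b=1$ and $\eta=2/(2d+1)$, taking $\epsilon\le1/(2d+1)$. Since $k$ is a power of two, (\ref{eqn:chi}) gives $2^{l^*}=k$ and $\chi\ge\eta dk$. As $2^{l_d-1}\le d$, a station of resolution below $l^*+l_d$ has rate at least $1/(dk)\ge\eta/\chi$. So every collision-free configuration serves all stations.
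\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

We have determined how fast stations without coordinates can form a schedule of given efficiency, in the worst case over regular networks and for efficiencies other than the thresholds (\ref{eqn:thresholds}). Above $\eta_d$, slow convergence is unavoidable on some networks, and neither annealing nor longer messages removes it. Multiple resolutions do help. With $d+1$ bursts of unequal lengths, every efficiency below one can be reached exponentially fast.

Two questions remain. Our hard networks have large neighborhoods of irregular shape, and the thresholds may be higher for disk-shaped neighborhoods or under the signal-to-interference-and-noise ratio model. Also, the protocol uses the lattice structure and a common cycle counter, and it would be useful to reach the same thresholds on irregular topologies without them.

\end{document}
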